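# Why Is the Robust Support Spiked? A Short Proof from One Least Favorable Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-set domain generalization (OSDG) asks for acceptance regions that cover shifted known classes and leave little room for unknown ones. The main theorem of the AdaSpike paper bounds these two errors by a trace and a determinant. It then shows that, under nuclear-norm uncertainty, the bound is minimized by a spiked matrix. The original proof of optimality uses von Neumann's trace inequality, a Karush–Kuhn–Tucker (KKT) system, and a final optimization over scale. We show that all three can be dropped. The spiked matrix is a multiple of one particular member of the uncertainty set, and testing every competitor against that member reduces the problem to $e^u\ge 1+u$. The proof gives the full theorem with the same hypotheses and constants. It also gives existence, uniqueness, and the optimal value.

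## 1 Introduction

An OSDG predictor must accept known classes and reject unknown ones in a domain it has never seen. Anonymous (2026) assign each known class an ellipsoid in a tangent space of the feature sphere, and choose its matrix by minimizing a worst-case risk bound. Their main result is Theorem 1, stated in full as Theorem 3 of their appendix. It says that the optimal matrix is the source second moment, rescaled after its small eigenvalues have been raised to a common floor. The simplicity of this answer prompts a question: *can its optimality be seen directly, without solving an optimization problem?*

The original proof, the only earlier one we know, lets the adversary respond separately to each support matrix. This leaves a nonsmooth, nonconvex objective, whose eigenvectors, active constraints, floor, and scale must be determined in turn. General frameworks for robust covariance estimation also produce spectral formulas (Yue et al., 2024; Chen et al., 2025), but they concern other losses and rely on minimax theorems or convex reformulations.

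We instead fix the adversary once, following the least favorable distribution method of robust statistics (Huber, 1964; Hosoya, 1978). The equation for the floor says that raising the small eigenvalues costs exactly the uncertainty budget. The floored matrix is therefore an admissible second moment, and it alone rules out every other support.

This note makes two contributions.

- We prove the robust optimal support theorem without derivatives, multipliers, eigenvector alignment, or a minimax theorem. The optimization part needs only the spectral theorem and $e^u\ge1+u$.
- The same lines show that the minimum is attained at exactly one matrix, and give its value.

## 2 Theoretical Analysis

**Problem Setup.** We use the setting of Anonymous (2026). The labels split into a finite known set $\mathcal K$ and an unknown set $\mathcal U$. A domain is a law $P$ for an input–label pair $(X,Y)$, drawn from a meta-distribution $\mu$. The feature $Z=\phi(X)$ lies on the sphere $\mathbb S^{m-1}$, which has dimension $d=m-1\ge1$ and surface measure $\nu$. Write $\bar P=\mathbb E_{P\sim\mu}[P]$, and let $\bar\pi_c=\bar P(Y=c)>0$ for $c\in\mathcal K$.

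**Definition 1 (Open-set Errors).** The false-rejection and false-acceptance risks of a Borel set $A\subseteq\mathbb S^{m-1}$ are

$$R_{\rm FR}(A)=\bar P(Y\in\mathcal K,\ Z\notin A),\qquad R_{\rm FA}(A)=\bar P(Y\in\mathcal U,\ Z\in A).$$

These are the original risks, with the average over domains absorbed into $\bar P$. The original density assumption is equivalent to the following.

**Assumption 1 (Bounded Unknown Density).** There is a constant $C_{\mathcal U}<\infty$ such that $R_{\rm FA}(B)\le C_{\mathcal U}\,\nu(B)$ for all Borel sets $B$.

**Definition 2 (Class Supports).** Each $c\in\mathcal K$ has a prototype $p_c\in\mathbb S^{m-1}$. The logarithmic map $\xi_c$ is given by

$$\xi_c(p_c\cos r+v\sin r)=rv\qquad(0\le r<\pi,\ v\perp p_c,\ \|v\|=1).$$

At $-p_c$ it takes any fixed tangent value of length $\pi$. All matrices for class $c$ are symmetric and act on $p_c^\perp\cong\mathbb R^d$. For $M_c\succ0$ and a threshold $\rho>0$, put

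$$S_c(z)=\xi_c(z)^\top M_c^{-1}\xi_c(z),\qquad A_c=\{z:S_c(z)\le\rho\},\qquad A=\bigcup_{c\in\mathcal K}A_c.$$

**Definition 3 (Second Moments and Uncertainty Sets).** Let $T_c=\mathbb E_{\bar P}[\xi_c(Z)\xi_c(Z)^\top\mid Y=c]$. Let $\widehat T_c\succeq0$ be any estimate of it, with eigenvalues $\widehat\gamma_{c,1}\ge\dots\ge\widehat\gamma_{c,d}\ge0$ and orthonormal eigenvectors $q_{c,j}$. Define

$$\mathcal T_c(\varepsilon_c)=\{T\succeq0:\|T-\widehat T_c\|_*\le\varepsilon_c\},$$

where the nuclear norm $\|\cdot\|_*$ of a symmetric matrix is the sum of the absolute values of its eigenvalues.

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. Set $\alpha_c=\bar\pi_c/\rho$, $\beta_c=C_{\mathcal U}\,\omega_d\,\rho^{d/2}$, and

$$\Phi_c(M,T)=\alpha_c\operatorname{tr}(TM^{-1})+\beta_c\det(M)^{1/2}.$$

**Theorem 1 (Robust Optimal Support; Anonymous, 2026).**

*(i) Under Assumption 1, every choice of matrices $M_c\succ0$ satisfies*

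$$R_{\rm FR}(A)+R_{\rm FA}(A)\le\sum_{c\in\mathcal K}\Phi_c(M_c,T_c).\tag{1}$$

*(ii) Let $\alpha_c,\beta_c,\varepsilon_c>0$. The equation $\sum_{j=1}^d(\tau_c-\widehat\gamma_{c,j})_+=\varepsilon_c$ has exactly one solution $\tau_c$, and it is positive. Put*

$$G_c=\prod_{j=1}^d\max\{\widehat\gamma_{c,j},\tau_c\}^{1/2},\qquad t_c^\star=\Big(\frac{2\alpha_c}{\beta_cG_c}\Big)^{2/(m+1)}.$$

*Then the unique minimizer of $\sup_{T\in\mathcal T_c(\varepsilon_c)}\Phi_c(M,T)$ over $M\succ0$ is*

$$M_c^\star=t_c^\star\tau_cI+t_c^\star\sum_{j:\widehat\gamma_{c,j}>\tau_c}(\widehat\gamma_{c,j}-\tau_c)\,q_{c,j}q_{c,j}^\top,\tag{2}$$

*and the minimum equals $(m+1)\alpha_c/t_c^\star$.*

The complete proof is in Appendix A.

Formula (2) is the spiked form $\sigma_c^{2\star}I+U_c^\star\Lambda_c^\star U_c^{\star\top}$. Its isotropic scale is $\sigma_c^{2\star}=t_c^\star\tau_c$, and it has $k_c^\star=\#\{j:\widehat\gamma_{c,j}>\tau_c\}$ spikes, of sizes $\lambda_{c,j}^\star=t_c^\star(\widehat\gamma_{c,j}-\tau_c)$. Singular estimates and repeated eigenvalues are allowed. Whenever every $T_c$ lies in its uncertainty set, the optimal supports have total open-set error at most $(m+1)\sum_c\alpha_c/t_c^\star$.

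## 3 Method

We describe the argument for part (ii), omitting the class index.

### 3.1 The Least Favorable Matrix

Spend the whole budget $\varepsilon$ on raising the smallest eigenvalues of $\widehat T$ to a common level. This produces

$$W=\sum_{j=1}^d\max\{\widehat\gamma_j,\tau\}\,q_jq_j^\top.$$

The matrix $W$ belongs to the uncertainty set, and (2) reads $M^\star=t^\star W$.

### 3.2 The Optimality Certificate

Part (ii) follows from two inequalities, valid for all $T\in\mathcal T(\varepsilon)$ and all $M\succ0$:

$$\Phi(M^\star,T)\ \le\ \frac{(d+2)\alpha}{t^\star}\ \le\ \Phi(M,W).\tag{3}$$

The first holds because extra variance is most costly along the shortest axes of $M^\star$, where $W$ has already placed the entire budget. For the second, we measure $M$ relative to $M^\star$ and apply $e^u\ge1+u$ to the trace and determinant terms. The linear terms cancel. Nothing requires $M$ to commute with $\widehat T$, so no eigenvectors need to be aligned.

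## 4 Analysis

**Comparison with the Original Proof.** Table 1 lists the steps that are replaced.

Table 1: The two proofs of part (ii).

| Task | Anonymous (2026), Appendix A.5 | This note |
|---|---|---|
| Worst case over $T$ | Computed for every $M$ | Bounded at $M^\star$ only |
| Eigenvectors of the optimum | Von Neumann's trace inequality | No separate step |
| Eigenvalues of the optimum | KKT system with $d$ multipliers | $e^u\ge1+u$ |
| Floor | Stationarity and complementary slackness | Chosen to spend the budget |
| Scale | A further minimization by calculus | Substitution |
| Existence and uniqueness of the optimal matrix | Not separately argued | (3) and its equality case |

Two ingredients of our upper bound also occur in the original: the duality between nuclear and operator norms, and the evaluation of $\operatorname{tr}(\widehat TW^{-1})$. We prove each in one line. Part (i) keeps the original ideas, Markov's inequality and a volume comparison, and is only condensed.

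**Why the Choice of Adversary Matters.** Take $\widehat T=\operatorname{diag}(4,1,0)$, $\varepsilon=3$, $\alpha=2$, and $\beta=1$. Then $\tau=2$, $t^\star=1$, and $M^\star=W=\operatorname{diag}(4,2,2)$, with optimal value $10$.

The original proof uses a rank-one perturbation as its worst case, for example $T^\dagger=\operatorname{diag}(4,1,3)$. This does give $\Phi(M^\star,T^\dagger)=10$. However, $\Phi(T^\dagger,T^\dagger)=6+\sqrt{12}<10$, so $T^\dagger$ cannot certify that $M^\star$ is optimal. Spreading the budget as $W$ does removes the need for further optimization.

## 5 Related Work

**Ellipsoidal Supports.** The model, the bound (1), and the formula (2) are due to Anonymous (2026). Applying Markov's inequality to a quadratic form is the usual route to the multivariate Chebyshev inequality (Chen, 2007; Navarro, 2013). Grübel (1988) characterizes the covariance as the matrix of least determinant under a constraint on the mean quadratic score. Our lower bound is a penalized form of that fact. We prove it by Pólya's exponential argument for the arithmetic–geometric mean inequality (see Steele, 2004, Chapter 2).

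**Least Favorable Spectra.** Certifying a minimax rule by one least favorable model is classical (Huber, 1964; Verdú & Poor, 1984). The closest precedent we know is Hosoya (1978), whose minimax predictor for a contaminated spectrum is the optimal predictor for a single modified spectrum. The construction of $W$ is the water-filling rule for Gaussian channels (Cover & Thomas, 2006, Chapter 9). Hanson & Datta (2017) use a related flattening to maximize entropy in a trace-norm ball of density matrices. Our contribution is to observe that these classical ideas give the direct certificate (3).

**Robust Covariance Estimation.** Nguyen et al. (2018) derive a spectral shrinkage estimator for the precision matrix under Wasserstein uncertainty. Yue et al. (2024) treat Frobenius loss over divergence balls, and Chen et al. (2025) combine Frobenius and Stein losses. None of their results is used here.

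## 6 Conclusion

The robust support is spiked because it is proportional to the least favorable second moment, which has a flat spectral floor. Once that matrix is written down, two elementary estimates establish the orientation, spectrum, scale, and uniqueness of the optimum together.

## A Proof of Theorem 1

### A.1 Proof of Part (i)

**(A) False rejection.** A rejected sample of class $c$ has $S_c(Z)>\rho$. Since $\mathbb E_{\bar P}[S_c(Z)\mid Y=c]=\operatorname{tr}(T_cM_c^{-1})$, Markov's inequality yields

$$R_{\rm FR}(A)\le\sum_c\bar\pi_c\,\bar P\big(S_c(Z)>\rho\mid Y=c\big)\le\sum_c\alpha_c\operatorname{tr}(T_cM_c^{-1}).$$

**(B) False acceptance.** In the polar coordinates $(r,v)$ of Definition 2, surface measure on the sphere is $(\sin r)^{d-1}dr\,dv$, and Lebesgue measure on $p_c^\perp$ is $r^{d-1}dr\,dv$. The point $-p_c$ has measure zero. Since $0\le\sin r\le r$ on $[0,\pi]$,

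$$\nu(A_c)\le\operatorname{vol}\{x\in p_c^\perp:x^\top M_c^{-1}x\le\rho\}=\omega_d\,\rho^{d/2}\det(M_c)^{1/2}.$$

The equality holds because this ellipsoid is the image of the unit ball under $(\rho M_c)^{1/2}$. By Assumption 1,

$$R_{\rm FA}(A)\le C_{\mathcal U}\sum_c\nu(A_c)\le\sum_c\beta_c\det(M_c)^{1/2}.$$

Adding the two bounds proves (1). ∎

### A.2 Proof of Part (ii)

Drop the class index, and write $t=t^\star$ and $\mathcal T=\mathcal T(\varepsilon)$.

**(A) The candidate.** The function $\tau\mapsto\sum_j(\tau-\widehat\gamma_j)_+$ is continuous, vanishes for $\tau\le\widehat\gamma_d$, and then increases strictly to infinity. It therefore equals $\varepsilon$ at exactly one point, and there $\tau>\widehat\gamma_d\ge0$. Put

$$W=\widehat T+\sum_j(\tau-\widehat\gamma_j)_+\,q_jq_j^\top=\sum_j\max\{\widehat\gamma_j,\tau\}\,q_jq_j^\top.$$

Then $W\succeq\tau I$ and $\|W-\widehat T\|_*=\varepsilon$, so $W\in\mathcal T$. The matrix in (2) is $M^\star=tW$. Since $m+1=d+2$, the definition of $t$ gives

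$$\beta\det(M^\star)^{1/2}=\beta G\,t^{d/2}=2\alpha/t.\tag{4}$$

**(B) Upper bound for the candidate.** Let $T\in\mathcal T$, and diagonalize $T-\widehat T=\sum_j\delta_jv_jv_j^\top$ with orthonormal $v_j$. We have $\sum_j|\delta_j|\le\varepsilon$ and $0\prec W^{-1}\preceq I/\tau$, so

$$\operatorname{tr}\big((T-\widehat T)W^{-1}\big)=\sum_j\delta_j\,v_j^\top W^{-1}v_j\le\frac\varepsilon\tau.$$

Also,

$$\operatorname{tr}(\widehat TW^{-1})=\sum_j\frac{\widehat\gamma_j}{\max\{\widehat\gamma_j,\tau\}}=\sum_j\Big(1-\frac{(\tau-\widehat\gamma_j)_+}{\tau}\Big)=d-\frac\varepsilon\tau.$$

Adding these gives $\operatorname{tr}(TW^{-1})\le d$. By (4),

$$\Phi(M^\star,T)\le(d+2)\,\alpha/t.\tag{5}$$

**(C) Lower bound for every support.** Let $M\succ0$. Write the eigenvalues of the positive definite matrix $M^{-1/2}M^\star M^{-1/2}$ as $e^{u_1},\dots,e^{u_d}$, and put $s=\sum_ju_j$. Then $\operatorname{tr}(M^\star M^{-1})=\sum_je^{u_j}$ and $\det M=e^{-s}\det M^\star$. By (4) and $e^u\ge1+u$,

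$$\Phi(M,W)=\frac\alpha t\Big(\sum_je^{u_j}+2e^{-s/2}\Big)\ \ge\ \frac\alpha t\big((d+s)+(2-s)\big)=(d+2)\,\frac\alpha t.\tag{6}$$

Equality holds exactly when every $u_j$ is zero, that is, when $M=M^\star$.

Because $W\in\mathcal T$, (5) and (6) show that $\sup_{T\in\mathcal T}\Phi(M,T)$ equals $(m+1)\alpha/t$ at $M=M^\star$ and is strictly larger at every other $M\succ0$. ∎
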